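\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[]{Entropies that are extensive\\ up to a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The extensivity axiom of Shannon and Khinchin expresses the entropy of a joint law, minus that of a marginal, as a linear combination of conditional entropies. We allow the coefficients to be arbitrary positive numbers depending on the marginal, and we require the identity only up to a factor $K\geq 1$.

We prove that a nonzero, nonnegative, continuous, symmetric and expandable functional which vanishes at point masses and has this property lies between $cS_q$ and $KcS_q$, for some Tsallis entropy $S_q$ and some $c>0$. The factor $K$ is optimal. If the functional is unbounded, the coefficients are within the factor $K$ of a power of the probabilities. For bounded functionals, non-power coefficients occur for every $K>1$. The same estimate characterizes the $\alpha$-divergences among symmetric divergences on positive finite laws, with no continuity assumption. Finally, we classify the unbounded functionals as above whose joint entropy obeys the rule only up to multiplicative and additive constants.
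\end{abstract}
\maketitle

\section{Introduction and results}
Many uses of entropy rest on one property: the entropy of a compound system can be computed in stages. Write
\[
\mathcal P_n:=\Bigl\{p\in[0,1]^n \Bigm| \sum_{j=1}^n p_j=1\Bigr\},\qquad \mathcal P:=\bigsqcup_{n\in\mathbb N}\mathcal P_n .
\]
For $p\in\mathcal P_n$ with positive entries and $u=(u^1,\dots,u^n)\in\mathcal P^n$, let $p\circ u$ be the law with entries $p_ju^j_i$. It is the joint law with marginal $p$ and conditional laws $u^j$. The \emph{Boltzmann--Gibbs entropy} and the \emph{Tsallis entropy} of order $q>0$, $q\neq1$, are
\[
S_1(p):=-\sum_j p_j\log p_j,\qquad S_q(p):=\frac1{q-1}\Bigl(1-\sum_j p_j^q\Bigr).
\]
We count $S_1$ among the Tsallis entropies. For every $q>0$, the functional $S=S_q$ satisfies
\begin{equation}\label{exact}
S(p\circ u)-S(p)=\sum_j p_j^q\,S(u^j).
\end{equation}
For $q=1$ this is the \emph{extensivity} in the Shannon--Khinchin axioms. Under mild side conditions, \eqref{exact} determines $S_q$ up to a constant multiple. This is due to Khinchin~\cite{Kh} and Faddeev~\cite{Fa} for $q=1$, and to Dar\'oczy~\cite{Da} and Suyari~\cite{Su} for $q\neq 1$.

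Takatsu~\cite{Ta} asked whether $p_j^q$ in \eqref{exact} can be replaced by another function of $p_j$. She considered functionals $S(p)=\sum_j s(p_j)$ with a \emph{density} $s\in C([0,1])\cap C^2((0,1])$ such that $s''<0$, and showed that the answer is negative. She then estimated the left-hand side of \eqref{exact} from below and from above, using two different coefficient functions. This leaves open what happens between an identity and a pair of estimates. Which functionals admit lower and upper estimates that match up to a constant factor, and which coefficients can then occur?

We study this question without assuming a density. By an \emph{entropy} we mean a functional $S:\mathcal P\to[0,\infty)$, not identically zero, which vanishes on $\mathcal P_1$, is continuous on each $\mathcal P_n$, and is unchanged when the entries are permuted (symmetry) or a zero entry is added (expandability). Maximality is not required. \emph{Coefficients} are arbitrary numbers $w_j(p)>0$, one for each law $p$ with positive entries and each index $j$. Given $K\geq1$, we call $S$ \emph{$K$-extensive} with coefficients $w$ if
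\begin{equation}\label{K}
\sum_j w_j(p)S(u^j)\leq S(p\circ u)-S(p)\leq K\sum_j w_j(p)S(u^j)
\end{equation}
for all $p$ and $u$. The constant on the left is normalized to $1$ by rescaling $w$.

Our main result says that the error in extensivity bounds the distance to the Tsallis family, with no loss.

\begin{theorem}\label{main}
If an entropy $S$ is $K$-extensive with some coefficients, then there exist $q>0$ and $c>0$ such that
\[
cS_q\leq S\leq KcS_q\quad\text{on }\mathcal P.
\]
For no $K>1$ can the factor $K$ in this conclusion be replaced by a smaller one.
\end{theorem}

Here $K$ need not be close to $1$, and the estimate is uniform in the number of states. Iterating \eqref{K} naively would lose a factor $K$ at each stage.

We next turn to the coefficients. We write $A\lesssim B$ if $A\leq CB$ with a constant $C$ independent of the variables, and $A\asymp B$ if $A\lesssim B\lesssim A$. The impossibility of non-power coefficients survives for unbounded entropies. For bounded ones it fails as soon as $K>1$.

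\begin{theorem}\label{coef}
{\rm(1)} Let $S$ be an unbounded entropy which is $K$-extensive with coefficients $w$. Then $q\leq1$ in Theorem~{\rm\ref{main}}, and
\[
w_j(p)\leq p_j^q\leq Kw_j(p)\quad\text{for all }p\text{ and }j.
\]

{\rm(2)} Let $f:(0,1]\to(0,\infty)$. There exist $a>0$, $K\geq1$ and a bounded entropy which is $K$-extensive with $w_j(p)=af(p_j)$ if and only if, for some $1<\alpha\leq\beta<\infty$,
\begin{equation}\label{index}
t^\beta\lesssim \frac{f(rt)}{f(r)}\lesssim t^\alpha\quad\text{for }r,t\in(0,1].
\end{equation}

{\rm(3)} For every $K>1$ and $q>1$, there is a $K$-extensive entropy with a strictly concave density, smooth on $(0,1]$, whose coefficients necessarily satisfy $w_j(p)\asymp p_j^q\log(e/p_j)$.
\end{theorem}

The proof of Theorem~\ref{main} also applies to relative entropies. By a \emph{divergence} we mean a nonnegative function $D(p\|\tilde p)$ of two finite laws of equal length with positive entries, not identically zero, which vanishes for $p=\tilde p$. We require it to be \emph{symmetric}, meaning invariant under simultaneous permutations of the entries of $p$ and $\tilde p$. We call $D$ \emph{$K$-extensive} if there are numbers $w_j(p,\tilde p)>0$ such that
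\[
\sum_j w_j(p,\tilde p)D(u^j\|\tilde u^j)\leq D(p\circ u\|\tilde p\circ\tilde u)-D(p\|\tilde p)\leq K\sum_j w_j(p,\tilde p)D(u^j\|\tilde u^j)
\]
always holds. The \emph{$\alpha$-divergences} are
\[
D_\alpha(p\|\tilde p):=\frac{\sum_j p_j^\alpha\tilde p_j^{1-\alpha}-1}{\alpha(\alpha-1)}\quad(\alpha\neq0,1),\qquad
D_1(p\|\tilde p)=D_0(\tilde p\|p):=\sum_jp_j\log\frac{p_j}{\tilde p_j}.
\]

\begin{theorem}\label{div}
If a divergence $D$ is $K$-extensive, then $cD_\alpha\leq D\leq KcD_\alpha$ for some $\alpha\in\mathbb R$ and $c>0$.
\end{theorem}

Finally, we weaken \eqref{K} by estimating the joint entropy itself rather than the difference, and by allowing additive errors:
\begin{equation}\label{coarse}
1+S(p\circ u)\asymp 1+S(p)+\sum_j w_j(p)S(u^j).
\end{equation}
Every bounded entropy satisfies this with $w_j(p)=p_j$. For unbounded entropies, \eqref{coarse} forces a density to exist up to constants, and exactly one new family appears.

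\begin{theorem}\label{class}
An unbounded entropy $S$ satisfies \eqref{coarse} with some coefficients if and only if one of the following holds on laws with positive entries.
\begin{itemize}
\item[{\rm(i)}] $1+S(p)\asymp\sum_jp_j^q$ for some $q\in(0,1)$.
\item[{\rm(ii)}] $1+S(p)\asymp\sum_jp_j\psi(1/p_j)$ for some nondecreasing unbounded function $\psi:[1,\infty)\to[1,\infty)$ with $\psi(t^2)\lesssim\psi(t)$.
\end{itemize}
The coefficients satisfy $w_j(p)\asymp p_j^q$ in case {\rm(i)} and $w_j(p)\asymp p_j$ in case {\rm(ii)}.
\end{theorem}

\begin{remark}\label{rem}
(1) For $K=1$, Theorem~\ref{main} gives $S=cS_q$, and hence $w_j(p)=p_j^q$. For entropies in the above sense, this recovers the results of \cite{Kh,Su} and the impossibility theorem of~\cite{Ta}. Exact rules with multiplicative coefficients, for one or several laws, were solved in general by Acz\'el and Ng~\cite{AN}. For exact characterizations of $D_1$ see \cite{Ho,Le}. Bounded additive errors with a given power as coefficient are the subject of the Hyers--Ulam theory surveyed in~\cite{GM}. We know of no earlier result on multiplicative errors.

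(2) Let $S$ have a density as in \cite{Ta} with $s(0)=s(1)=0$. Let $\underline f(r)$ and $\overline f(r)$ be the infimum and the supremum of $r^2s''(rt)/s''(t)$ over $t\in(0,1]$, and assume that $\overline f$ is finite. Formula \eqref{green} below gives
\[
\sum_j\underline f(p_j)S(u^j)\leq S(p\circ u)-S(p)\leq\sum_j\overline f(p_j)S(u^j).
\]
Thus the error terms in the two-sided estimate of \cite{Ta} can be deleted.

(3) Case (ii) of Theorem~\ref{class} contains the entropies $\sum_jp_j(-\log p_j)^\delta$, $\delta>0$, used in~\cite{TC}. By Theorem~\ref{main}, they are $K$-extensive for some $K$ only if $\delta=1$. Hanel and Thurner~\cite{HT} classified entropies with a density by asymptotics of the form $s(t)\asymp t^c(-\log t)^\delta$ as $t\downarrow0$. Among the unbounded classes with $0<c\leq 1$, condition \eqref{coarse} selects $(c,0)$ with $c<1$ and $(1,\delta)$ with $\delta>0$.

(4) Theorem~\ref{main} is analogous to Zippin's isomorphic characterization of $\ell_p$ and $c_0$~\cite{Zi}. Our proof adapts two known ideas. One is the use of cancellation conditions to obtain additive representations, as in Scott~\cite{Sc}. The other is the fixed point argument for dilations by which Lindenstrauss and Tzafriri~\cite{LT} found $\ell_p$ or $c_0$ in Orlicz sequence spaces. We use the latter in the form of Krein's common eigenvector argument (see~\cite{KR}).
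\end{remark}

In the next section we first place a functional obeying an exact rule within the factor $K$ of a given $K$-extensive one (Proposition~\ref{sand}). We then prove Theorems~\ref{main}, \ref{coef}, \ref{div} and~\ref{class}, in this order.

\section{Proofs}
We treat entropies and divergences together. Fix $d\in\{1,2\}$ and put $I:=(0,1)^d\cup\{1\}$, where $1=(1,\dots,1)$ and all operations are coordinatewise. Let $\mathcal Q$ be the set of finite sequences in $I$ with sum $1$, taken up to order. Their entries are called \emph{atoms}. For $d=1$ these sequences are laws with positive entries, and for $d=2$ they are pairs of such laws.

We write $p\otimes v$ for $p\circ(v,\dots,v)$, so that $p\otimes v=v\otimes p$. We write $p\circ_jv$ when only the $j$th atom of $p$ is split according to $v$. For $t\in I$, the symbol $(tv,1-t)$ means $(t,1-t)\circ_1v$ if $t\neq1$, and $v$ if $t=1$.

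The following proposition needs no regularity.

\begin{proposition}\label{sand}
Let $S:\mathcal Q\to[0,\infty)$ be nonzero with $S((1))=0$, and assume \eqref{K} with positive coefficients. Then there exist $T:\mathcal Q\to[0,\infty)$ and a multiplicative function $\chi:I\to[0,\infty)$ such that $T\leq S\leq KT$ and
\begin{equation}\label{chi}
T(p\circ u)=T(p)+\sum_j\chi(p_j)T(u^j).
\end{equation}
\end{proposition}

\begin{proof}
Inequality \eqref{K} is preserved when $w(p)$ is averaged over the permutations fixing $p$. We may therefore assume that equal atoms of $p$ have equal coefficients. Fix $v_0\in\mathcal Q$ with $S(v_0)>0$. For $g:I\to\mathbb R$ and $(t,v)\in I\times\mathcal Q$, put
\[
\Delta_g(t,v):=\sum_ig(tv_i)-g(t).
\]
Every $\Delta=\Delta_g$ satisfies
\begin{equation}\label{coc}
\Delta(t,p\circ u)=\Delta(t,p)+\sum_j\Delta(tp_j,u^j).
\end{equation}

\emph{Step 1: a density for finitely many splittings.}
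Let $\Sigma\subset I\times\mathcal Q$ be finite. We claim that there are $g:I\to\mathbb R$ and numbers $a(t)>0$ such that
\begin{equation}\label{fin}
a(t)S(v)\leq\Delta_g(t,v)\leq Ka(t)S(v)\quad\text{for }(t,v)\in\Sigma.
\end{equation}
The vectors $(\Delta_g(\sigma))_{\sigma\in\Sigma}$ form a subspace $L\subset\mathbb R^\Sigma$. Its orthogonal complement consists of those $z$ for which
\begin{equation}\label{rel}
\sum_{\sigma=(t,v)\in\Sigma}z_\sigma\Bigl(\sum_i[tv_i]-[t]\Bigr)=0
\end{equation}
in the vector space with basis $\{[t]\}_{t\in I}$. Given $a$, put $\ell_\sigma:=a(t)S(v)$ for $\sigma=(t,v)$. By the separation theorem, $L$ meets the box $\prod_\sigma[\ell_\sigma,K\ell_\sigma]$ provided that
\begin{equation}\label{far}
\sum_\sigma z_\sigma^+\ell_\sigma\leq K\sum_\sigma z_\sigma^-\ell_\sigma
\end{equation}
for all $z\in L^\perp$, where $z^\pm$ are the positive and negative parts of $z$.

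Both sides of \eqref{far} are linear in $z$ on each closed orthant. Since \eqref{rel} is a system with integer coefficients, the intersection of $L^\perp$ with an orthant is a cone generated by finitely many integer vectors. Hence it suffices to check \eqref{far} on a finite set $Z\subset L^\perp\cap\mathbb Z^\Sigma$ which does not depend on $a$.

Choose $N\in\mathbb N$ with $N\geq\sum_\sigma|z_\sigma|$ for all $z\in Z$. For a sufficiently small scalar $r>0$, there is $p\in\mathcal Q$ which has at least $N$ atoms equal to $rt$ for every $t$ occurring in $\Sigma$ as a first component. Let $a(t)$ be the coefficient of these atoms in $p$.

Given $z\in Z$, construct $P^+$ from $p$ as follows: for each $\sigma=(t,v)$, split $z^+_\sigma$ of the atoms $rt$ according to $v$, using different atoms for different $\sigma$. Construct $P^-$ from $p$ in the same way with $z^-$. By \eqref{rel}, $P^+$ and $P^-$ have the same atoms with the same multiplicities. Two applications of \eqref{K}, both with marginal $p$, give
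\[
\sum_\sigma z^+_\sigma\ell_\sigma\leq S(P^+)-S(p)=S(P^-)-S(p)\leq K\sum_\sigma z^-_\sigma\ell_\sigma .
\]
This is \eqref{far}, and the claim follows.

\emph{Step 2: a cone with a compact base.}
Let $\mathcal C$ be the set of functions $\Delta:I\times\mathcal Q\to[0,\infty)$ which satisfy \eqref{coc} and
\begin{equation}\label{ratio}
\Delta(t,v)S(v')\leq K\Delta(t,v')S(v)\quad\text{for }t\in I,\ v,v'\in\mathcal Q.
\end{equation}
This is a convex cone, closed under pointwise convergence. By \eqref{coc}, nonnegativity and \eqref{ratio},
\begin{equation}\label{bound}
0\leq\Delta(t,v)\leq\Delta(1,(tv,1-t))\leq K\frac{S((tv,1-t))}{S(v_0)}\Delta(1,v_0).
\end{equation}
Thus $\mathcal B:=\{\Delta\in\mathcal C\mid\Delta(1,v_0)=1\}$ is compact, and every nonzero element of $\mathcal C$ has a positive multiple in $\mathcal B$.

To see that $\mathcal B\neq\emptyset$, take for each finite $\Sigma\ni(1,v_0)$ a function $g_\Sigma$ from Step~1, rescaled so that $\Delta_{g_\Sigma}(1,v_0)=1$. By \eqref{fin}, each single instance of nonnegativity and of \eqref{ratio}, and hence of \eqref{bound}, holds for $\Delta_{g_\Sigma}$ once $\Sigma$ is large enough. Therefore $\Delta_{g_\Sigma}$ converges pointwise along an ultrafilter containing all the sets $\{\Sigma\mid\Sigma\supset\Sigma_0\}$, and the limit belongs to $\mathcal B$.

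\emph{Step 3: a common eigenvector of the dilations.}
For $\lambda\in I$, put $(R_\lambda\Delta)(t,v):=\Delta(\lambda t,v)$. These continuous linear operators preserve $\mathcal C$ and satisfy $R_\lambda R_\mu=R_{\lambda\mu}$. By Zorn's lemma and the compactness of $\mathcal B$, there is a minimal nonzero closed convex subcone $\mathcal C'\subset\mathcal C$ invariant under all $R_\lambda$.

Fix $\lambda$. The map
\[
\Delta\longmapsto\frac{\Delta+R_\lambda\Delta}{1+\Delta(\lambda,v_0)}
\]
is a continuous self-map of the compact convex set $\mathcal C'\cap\mathcal B$. By the Schauder--Tychonoff theorem it has a fixed point, which is an eigenvector of $R_\lambda$ with some eigenvalue $\chi(\lambda)\geq0$. Since the operators commute, $\{\Delta\in\mathcal C'\mid R_\lambda\Delta=\chi(\lambda)\Delta\}$ is a nonzero closed convex invariant subcone. By minimality it equals $\mathcal C'$.

Consequently $\chi$ is multiplicative, and any $\Delta\in\mathcal C'\cap\mathcal B$ has the form $\Delta(t,v)=\chi(t)T(v)$ with $T:=\Delta(1,\cdot)$. Now \eqref{coc} gives \eqref{chi}. By \eqref{ratio} with $t=1$, the functionals $S$ and $T$ have the same zeros, and outside these zeros $\sup(S/T)\leq K\inf(S/T)$. Rescaling $T$ completes the proof.
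\end{proof}

We record two elementary facts. First, put $F(p):=\sum_j\chi(p_j)$. The classical device of computing $T(p\otimes v_0)$ in two ways (see \cite{Le}) gives $T(v_0)(F(p)-1)=T(p)(F(v_0)-1)$. Hence
\begin{equation}\label{FT}
F-1=\gamma T\quad\text{for some }\gamma\in\mathbb R.
\end{equation}
Second, let $\chi:(0,1]\to[0,\infty)$ be multiplicative with $\chi(t)\to0$ as $t\downarrow0$. Then $\chi(t)^k=\chi(t^k)\to0$ for $t<1$, so $\chi<1$ on $(0,1)$ and $\chi$ is nondecreasing. Therefore
\begin{equation}\label{pow}
\chi=0\text{ on }(0,1)\qquad\text{or}\qquad\chi(t)=t^q\text{ for some }q>0.
\end{equation}

\begin{proof}[Proof of Theorem~{\rm\ref{main}}]
Take $T$ and $\chi$ from Proposition~\ref{sand} with $d=1$, and extend $T$ to $\mathcal P$ by expandability. For $t\in(0,1)$ we have
\[
T((tv_0,1-t))=T((t,1-t))+\chi(t)T(v_0).
\]
Hence $\chi(t)T(v_0)\leq S((tv_0,1-t))\to0$ as $t\downarrow0$, and \eqref{pow} applies. If $\chi$ vanished on $(0,1)$, we would have $S((tv_0,1-t))\leq KS((t,1-t))$, and letting $t\uparrow1$ would give $S(v_0)=0$. Thus $\chi(t)=t^q$ with $q>0$.

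If $q\neq1$, then $F-1=(1-q)S_q$, and \eqref{FT} gives $T=cS_q$ with $c>0$.

Let $q=1$ and put $h(x):=T((x,1-x))$. Since $0\leq T\leq S$, the function $h$ is continuous at $0$ and $1$. Decomposing $(x,y-x,1-y)$ in two ways, we obtain
\[
h(x)+(1-x)h\Bigl(\frac{y-x}{1-x}\Bigr)=h(y)+yh\Bigl(\frac{y-x}{y}\Bigr)\quad\text{for }0<x<y<1.
\]
So $h$ is continuous on $[0,1]$. Faddeev's theorem~\cite{Fa} states that a symmetric expandable functional which is continuous on $\mathcal P_2$ and satisfies \eqref{exact} with $q=1$ is a multiple of $S_1$. Hence $T=cS_1$ with $c>0$.

For the optimality, fix $q\in(0,1]$ and $K>1$. Since $S_q$ is nonincreasing in $q$, the number $\kappa:=\sup(S_2/S_q)$, taken over laws other than point masses, lies in $(0,1]$. Put $S:=S_q+(K-1)\kappa^{-1}S_2$. Then $S_q\leq S\leq KS_q$, and \eqref{exact} gives
\[
\frac1K\sum_jp_j^qS(u^j)\leq S(p\circ u)-S(p)\leq\sum_jp_j^qS(u^j).
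\]
Thus $S$ is $K$-extensive. We have $\sup(S/S_q)=K$. Its growth on uniform laws shows that $\inf(S/S_q)=1$ and that $S$ is comparable to no other Tsallis entropy.
\end{proof}

The examples in Theorem~\ref{coef} come from an integral formula. Let $s\in C([0,1])\cap C^2((0,1])$ be concave with $s(0)=0$, and let $r\in(0,1]$. The concave function $x\mapsto s(rx)-xs(r)$ vanishes at $0$ and $1$, so it is represented by the Green function $\min\{x,t\}-xt$ of $[0,1]$. Summing over the entries $x=v_i$ of a law $v$ gives
\begin{equation}\label{green}
\begin{gathered}
\sum_is(rv_i)-s(r)=-\int_0^1r^2s''(rt)\,k_v(t)\,dt,\\
\text{where}\quad k_v(t):=\sum_i\min\{v_i,t\}-t\geq0.
\end{gathered}
\end{equation}
In particular, $S_q(v)=q\int_0^1t^{q-2}k_v(t)\,dt$. We denote by $e_n$ the uniform law on $n$ points.

\begin{proof}[Proof of Theorem~{\rm\ref{coef}}]
(1) Since $S_q$ is bounded for $q>1$, we have $q\leq1$. Fix $p$ and $j$, and write $w=w_j(p)$. For a law $v$, put $v^{(0)}:=v$ and $v^{(k+1)}:=p\circ_jv^{(k)}$. By \eqref{K} and \eqref{exact},
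\[
w^kS(v)\leq S(v^{(k)})\leq(Kw)^kS(v)+O_k(1),\qquad S_q(v^{(k)})=p_j^{qk}S_q(v)+O_k(1),
\]
where the error terms do not depend on $v$. Letting $S(v)\to\infty$ and using Theorem~\ref{main}, we obtain
\[
w^k\leq Kp_j^{qk},\qquad K^{-1}p_j^{qk}\leq(Kw)^k .
\]
Taking $k$th roots and letting $k\to\infty$ proves (1).

(2) Let $S$ be bounded and $K$-extensive with coefficients $f(p_j)$, the constant $a$ being absorbed in $f$. Put $M:=\sup S$. By Theorem~\ref{main}, $S(e_2)>0$. For $r\in(0,1]$, define $S^r(v):=S((rv,1-r))-S((r,1-r))$. By \eqref{K}, we have $f(r)S\leq S^r\leq Kf(r)S$ and
\begin{equation}\label{Sr}
\sum_jf(rp_j)S(u^j)\leq S^r(p\circ u)-S^r(p)\leq K\sum_jf(rp_j)S(u^j).
\end{equation}
Put $Z_r(p):=\sup S^r-S^r(p)$. Since $S^r(v)\leq S^r(p\otimes v)\leq\sup S^r$, taking the supremum over $v$ in \eqref{Sr} with $u^j=v$ yields
\begin{equation}\label{Z}
M\sum_jf(rp_j)\leq Z_r(p)\leq KM\sum_jf(rp_j).
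\end{equation}
As $Z_r((t,1-t))\leq Z_r((1))$, it follows that $f(rt)\leq Kf(r)$ for $t\in(0,1]$. Moreover, \eqref{Sr} and \eqref{Z} give
\[
Z_r(p\otimes e_2)\leq(1-\theta)Z_r(p),\qquad\theta:=\frac{S(e_2)}{KM}.
\]
Here $0<\theta<1$ because $Z_r>0$. Iterating and using \eqref{Z} again, we obtain $2^kf(2^{-k}r)\leq K(1-\theta)^kf(r)$. Together with $f(rt)\leq Kf(r)$, this proves the upper bound in \eqref{index}, with $\alpha>1$ defined by $2^{1-\alpha}=1-\theta$.

For the lower bound, \eqref{Sr} gives
\begin{align*}
Kf(rt)S(e_2)&\geq S^r((te_2,1-t))-S^r((t,1-t))\\
&\geq f(r)\bigl\{S((te_2,1-t))-KS((t,1-t))\bigr\}.
\end{align*}
The expression in braces tends to $S(e_2)$ as $t\uparrow1$. Hence there is $t_0\in(0,1)$ such that $f(rt)\geq f(r)/(2K)$ for all $r$ and all $t\in[t_0,1]$. Iteration gives the lower bound in \eqref{index}.

Conversely, assume \eqref{index}. Interpolating $f$ linearly between the points $2^{-k}$ gives a comparable function, so we may assume that $f$ is continuous. Define $s$ by $s''(t)=-f(t)/t^2$ and $s(0)=s(1)=0$, which is possible since $f(t)\lesssim t^\alpha$. Let $S$ be the entropy with density $s$. By \eqref{green},
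\begin{equation}\label{delta}
\delta(r,v):=\sum_is(rv_i)-s(r)=\int_0^1\frac{f(rt)}{t^2}k_v(t)\,dt .
\end{equation}
Thus $f(r)S_\beta(v)\lesssim\delta(r,v)\lesssim f(r)S_\alpha(v)$. Since $1<\alpha\leq\beta$, we also have
\begin{equation}\label{ab}
(\alpha-1)S_\alpha\leq(\beta-1)S_\beta .
\end{equation}
Hence $\delta(r,v)\asymp f(r)S_\beta(v)$. In particular, $S=\delta(1,\cdot)\asymp S_\beta$ is bounded, and
\[
S(p\circ u)-S(p)=\sum_j\delta(p_j,u^j)\asymp\sum_jf(p_j)S(u^j).
\]

(3) Apply this construction to $f(t):=t^q(A-\log t)$, where $A$ is so large that $\alpha:=q-1/A>1$. Then $t^q\leq f(rt)/f(r)\leq t^\alpha$. By \eqref{delta} and \eqref{ab},
\[
f(r)\frac{S_q(v)}q\leq\delta(r,v)\leq\kappa f(r)\frac{S_q(v)}q,\qquad\kappa:=\frac{q(q-1)}{\alpha(\alpha-1)} .
\]
Using this also for $r=1$, we see that $S$ is $\kappa^2$-extensive with coefficients $f(p_j)/(\kappa A)$. We have $\kappa^2\leq K$ for large $A$. Finally, any coefficients in \eqref{K} satisfy $w_j(p)S(e_2)\asymp\delta(p_j,e_2)\asymp f(p_j)$.
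\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{div}}]
Take $T$ and $\chi$ from Proposition~\ref{sand} with $d=2$. Since $T(p\|p)=0$, \eqref{FT} gives
\begin{equation}\label{diag}
\chi(x,x)+\chi(1-x,1-x)=1\quad\text{for }x\in(0,1).
\end{equation}
If $\chi$ vanished at one point of $(0,1)^2$, then by multiplicativity it would vanish at a high power of every point, and hence everywhere on $(0,1)^2$. This contradicts \eqref{diag}. So $\chi$ is positive and extends to a homomorphism on $(0,\infty)^2$. By \eqref{diag}, $\chi(x,x)<1$ for $x<1$. Thus $\chi(x,x)$ is monotone, hence a power of $x$, and \eqref{diag} forces $\chi(x,x)=x$. Therefore $\chi(x,y)=ye^{\Lambda(x/y)}$, where $\Lambda(ab)=\Lambda(a)+\Lambda(b)$.

Any two numbers $a<1<b$ are the ratios $p_j/\tilde p_j$ of a pair of laws on two points. For this pair, $F=\tilde p_1e^{\Lambda(a)}+\tilde p_2e^{\Lambda(b)}$. If $\Lambda$ were discontinuous, its graph would be dense in $(0,\infty)\times\mathbb R$, and $F-1$ would take both signs. This contradicts \eqref{FT}. Hence $\chi(x,y)=x^\alpha y^{1-\alpha}$ for some $\alpha\in\mathbb R$. If $\alpha\neq0,1$, then \eqref{FT} gives $T=cD_\alpha$ with $c>0$.

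It remains to treat $\alpha=1$, since $\alpha=0$ follows by exchanging the two laws. For $\lambda\in(0,1)$, the pair $\bigl((\lambda p,(1-\lambda)v)\,\|\,(\lambda\tilde p,(1-\lambda)\tilde v)\bigr)$ refines the corresponding mixture of $(p\|\tilde p)$ and $(v\|\tilde v)$. Its value under $T$ is $\lambda T(p\|\tilde p)+(1-\lambda)T(v\|\tilde v)$. So $T$ is convex, and therefore continuous, on pairs of any fixed length.

Put $h(y):=T(e_2\|(y,1-y))$, $x_j:=\tilde p_j/p_j$ and $p^\varepsilon:=(p-\varepsilon\tilde p)/(1-\varepsilon)$. For small $\varepsilon>0$, apply \eqref{chi} to the pair $\bigl((p/2,p/2)\,\|\,(\varepsilon\tilde p,p-\varepsilon\tilde p)\bigr)$, grouping its atoms once by halves and once by the index $j$. This gives
\[
h(\varepsilon)+\tfrac12T(p\|\tilde p)+\tfrac12T(p\|p^\varepsilon)=\sum_jp_jh(\varepsilon x_j).
\]
Let $h'$ be the right derivative of $h$. Since $\sum_jp_j(x_j-1)=0$, we obtain
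\[
T(p\|\tilde p)+T(p\|p^\varepsilon)=\sum_jp_j\varphi_\varepsilon(x_j),\qquad
\varphi_\varepsilon(x):=2\{h(\varepsilon x)-h(\varepsilon)-\varepsilon h'(\varepsilon)(x-1)\}.
\]
The functions $\varphi_\varepsilon$ are nonnegative and convex, and $T(p\|p^\varepsilon)\to0$ as $\varepsilon\downarrow0$. Every $x>0$ occurs as some $x_j$, so $\varphi_\varepsilon(x)$ stays bounded. A limit along an ultrafilter gives a convex function $\varphi$ on $(0,\infty)$ with $\varphi(1)=0$ and $T(p\|\tilde p)=\sum_jp_j\varphi(x_j)$.

Fix $x>0$ and put $\rho(y):=\varphi(xy)-\varphi(x)-\varphi(y)$. Split an atom with ratio $x$ into two by a pair with ratios $a<1<b$. Then \eqref{chi} gives $\rho(a)/(a-1)=\rho(b)/(b-1)$, so $\rho$ is affine. The distribution $y^2\varphi''(y)$ is therefore invariant under dilations, and hence equals a constant $c$. Thus $\varphi(y)+c\log y$ is a multiple of $y-1$, and $T=cD_1$. Here $c>0$ because $T$ is nonnegative and nonzero.
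\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{class}}]
In case (i), condition \eqref{coarse} with $w_j(p)=p_j^q$ follows from $\sum_{i,j}(p_ju^j_i)^q=\sum_jp_j^q\sum_i(u^j_i)^q$. In case (ii), it follows with $w_j(p)=p_j$ from $\psi(ab)\asymp\psi(a)+\psi(b)$. Conversely, assume \eqref{coarse}, and put $T:=1+S$.

\emph{Step 1: the coefficients are comparable to a power.}
Fix $p$ and $j$, and let $S(v)\to\infty$. By \eqref{coarse}, all limit points of $S(p\circ_jv)/S(v)$ are comparable to $w_j(p)$, with constants independent of $p$ and $j$. Put $f(r):=w_1((r,1-r))$ for $r<1$ and $f(1):=w_1((1))\asymp1$. The law $p\circ_jv$ is also obtained from $(p_j,1-p_j)$ by splitting the first atom according to $v$ and the second in a fixed way. Hence $w_j(p)\asymp f(p_j)$. Similarly, the identity
\[
(r,1-r)\circ_1\bigl((t,1-t)\circ_1v\bigr)=(rt,r-rt,1-r)\circ_1v
\]
gives $f(rt)\asymp f(r)f(t)$.

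By Hyers' theorem~\cite{Hy}, a real function on a commutative semigroup with bounded Cauchy difference is at bounded distance from an additive one. Applied to $\log f$, this gives a positive multiplicative function $\chi\asymp f$. For every $v$, \eqref{coarse} yields $\chi(r)S(v)\lesssim T((rv,1-r))$, and $T((rv,1-r))\to1$ as $r\downarrow0$. Since $S(v)$ can be arbitrarily large, $\chi(r)\to0$. By \eqref{pow}, $w_j(p)\asymp p_j^q$ for some $q>0$. We may now assume $w_j(p)=p_j^q$.

\emph{Step 2: the case $q\neq1$.}
Put $F(p):=\sum_jp_j^q$. Since $p\otimes v=v\otimes p$, there is $C$ such that
\begin{equation}\label{sym}
T(p)+F(p)S(v)\leq C\{T(v)+F(v)S(p)\}\quad\text{for all }p,v.
\end{equation}
If $q>1$, we can fix $v$ with $CF(v)\leq1/2$. Then $S(p)\leq2CT(v)$ for all $p$, which is impossible. So $q<1$. Fixing $v$ with $S(v)\geq1$ in \eqref{sym} gives $F\lesssim T$. Exchanging $p$ and $v$ in \eqref{sym} and fixing $v$ with $F(v)\geq2C$ gives $S(p)\leq1+F(p)S(v)\lesssim F(p)$. Thus (i) holds.

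\emph{Step 3: the function $\psi$ for $q=1$.}
For some $B\geq2$ we have
\begin{equation}\label{B}
B^{-1}T(p\circ u)\leq T(p)+\sum_jp_jT(u^j)\leq BT(p\circ u).
\end{equation}
For $t\geq 1$, let $\psi(t)$ be the maximum of $T$ over laws with at most $t$ atoms. This function is nondecreasing and unbounded. Grouping $n^2$ atoms into $n$ groups of $n$ shows that $\psi(n^2)\leq2B\psi(n)$ for $n\in\mathbb N$. It follows that $\psi(t^2)\lesssim\psi(t)$ for all $t\geq1$. Hence $\psi(t)$ grows at most like a power of $\log t$, and in particular $\psi(t)\lesssim t^{1/4}$.

We claim that
\begin{equation}\label{flat}
\psi(t)\lesssim T(p)\quad\text{whenever }\max_jp_j\leq1/t.
\end{equation}
Let $v$ have at most $t$ atoms. Represent $p$ and $v$ by partitions of $[0,1]$ into consecutive intervals, and let $R$ be their common refinement. If the $j$th interval of $p$ is cut into $m_j$ pieces, then $\sum_j(m_j-1)\leq t$, and so $\sum_jp_jm_j\leq2$. By \eqref{B},
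\[
T(v)\leq BT(R)\leq B^2\Bigl\{T(p)+\sum_jp_j\psi(m_j)\Bigr\}\lesssim T(p).
\]
This proves \eqref{flat}.

\emph{Step 4: comparison with a density.}
Fix $p$, and for $k\geq0$ put
\[
A_k:=\{j\mid B^k\leq\psi(1/p_j)<B^{k+1}\},\qquad a_k:=\sum_{j\in A_k}p_j .
\]
For nonempty $A_k$, let $u^k$ be the conditional law on $A_k$. Then $p=a\circ u$, with the empty groups omitted, and $\sum_jp_j\psi(1/p_j)\asymp\sum_ka_kB^k$. It remains to show that $T(p)\asymp\sum_ka_kB^k$.

We begin with the upper bound. The set $A_k$ has at most $1/\min_{j\in A_k}p_j$ elements, so $T(u^k)<B^{k+1}$. Put $b_k:=\sum_{l\geq k}a_l$. Let $\tau_k$ be $b_k$ times the value of $T$ at $(a_l/b_k)_{l\geq k}$, with $\tau_k:=0$ if $b_k=0$. Separating the first entry from the others in \eqref{B} gives $\tau_k\leq2B\psi(2)b_k+B\tau_{k+1}$. Since $B\geq2$, it follows that
\[
T(a)=\tau_0\lesssim\sum_kB^kb_k\lesssim\sum_ka_kB^k .
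\]
One more application of \eqref{B} gives $T(p)\lesssim\sum_ka_kB^k$.

For the lower bound, put $\pi_k:=\max_{j\in A_k}p_j$ for nonempty $A_k$. If $a_k\geq\pi_k^{1/2}$, then all atoms of $u^k$ are at most $\pi_k^{1/2}$. By \eqref{flat},
\[
T(u^k)\gtrsim\psi(\pi_k^{-1/2})\gtrsim\psi(1/\pi_k)\geq B^k .
\]
If $a_k<\pi_k^{1/2}$, then $B^k\leq\psi(1/\pi_k)\lesssim\pi_k^{-1/4}$ gives $a_kB^k\lesssim B^{-k}$. Summing over $k$ and using \eqref{B}, we conclude that
\[
\sum_ka_kB^k\lesssim1+\sum_ka_kT(u^k)\lesssim T(p).
\]
Thus (ii) holds. The cases (i) and (ii), and different values of $q$ in (i), exclude one another by their growth on uniform laws. Hence Step~1 also proves the assertion on the coefficients.
\end{proof}

\end{document}
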